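# Fair Representation from Finite Samples: The Exact Limit of Multiple Group Fairness for Unknown Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner wants one representation that is fair against every downstream predictor and discriminative for many tasks not known in advance. We determine how well such a representation can be learned from samples. The data consist of $n$ independent factors with a known common law, and the sensitive attribute depends on them in an arbitrary unknown way. For two equal groups and $N$ samples, with $n^d\ll N\ll n^{d+1}$, we prove that the best worst-case fairness coefficient tends to
$$\frac2\pi\arcsin\big(\rho_*^{\,d+1}\big).$$
Here discriminativeness is required for almost every individual, and $\rho_*$ is the least maximal correlation of a channel on a *single* factor that meets the discriminativeness target. We give an explicit formula for all group sizes. The lower bound covers all learners and all encoders. The same constant determines the exact limits of seven group fairness notions on almost all tasks, and it gives the sample complexity up to a constant factor.

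**Index Terms:** Fair Representation, Group Fairness, Sample Complexity, Maximal Correlation

## 1 Introduction

Fair representation lets a data owner share data without trusting its users [2], [3]. If the sensitive attribute cannot be predicted from the shared representation, every downstream predictor satisfies statistical parity.

Shen, Wong and Kankanhalli [1] extended this guarantee to seven group fairness notions and to unknown tasks. They proved that an $\alpha$-fair representation that is $\beta$-discriminative for a task keeps all seven disparities at $O(\max(\alpha,\beta))$. They proposed to learn such a representation with a pretext loss and a moment-matching penalty.

Their theorem takes $\alpha$ and $\beta$ as given. The owner also needs to know which values can be reached. A representation that serves many tasks must keep many features, and a user may combine these features in ways that the owner's sample does not reveal. For example, the face representation in [1] holds logistic regression to 52.6% balanced accuracy on gender, while a deep network reaches 75.6%.

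We determine the reachable values for data made of $n$ independent factors, with no assumption on how the sensitive attribute depends on them. Let $r$ be the relative size of one group and $\Phi$ the standard normal distribution function. Define
$$\Lambda_r(\kappa)=\frac1{\pi r(1-r)}\int_0^{\frac12\arcsin\kappa}\exp\Big(-\frac{\Phi^{-1}(r)^2}{2\cos^2\theta}\Big)\,d\theta. \tag{1}$$
This function increases from 0 to 1 on $[0,1]$, and $\Lambda_{1/2}(\kappa)=\frac2\pi\arcsin\kappa$.

Our contributions are the following.

- For every integer $d\ge1$ and $n^d\ll N\ll n^{d+1}$, the minimax fairness coefficient tends to $\alpha_*=\Lambda_r(\rho_*(\beta)^{d+1})$. The function $\rho_*(\beta)$ is defined by an optimization over channels on one factor, as in rate–distortion theory.
- One learner attains $\alpha_*$ without task labels and without the sensitive attribute at test time. No learner does better, whatever its representation space or running time.
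- For almost all tasks, the exact limit of Statistical Parity and of the Disparities of Opportunity, Regret and Odds is $\alpha_*$. The limits of the three calibration disparities are explicit multiples of $\alpha_*$. The learned representation incurs no additive term in $\beta$.
- Outside a discrete set of targets $\alpha$, the sample complexity is $\Theta(n^{\lfloor x\rfloor})$ whenever $x=\ln\Lambda_r^{-1}(\alpha)/\ln\rho_*(\beta)$ exceeds 1.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the guarantee and Section 5 its optimality. Section 6 collects the consequences and Section 7 concludes.

## 2 Related Work

**Theory of Fair Representation.** The guarantees in [1], [3], [4] assume that a suitable representation is available. Population trade-offs between fairness and utility are studied in [6], [7]. Lechner et al. [5] show that no nontrivial representation is fair for all tasks and distributions. Maximal correlation has been adopted as a measure of privacy [8], [9]. In our problem it is derived from a question about total variation and sample size.

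**Learning from Finite Samples.** Gitiaux and Rangwala [10] add noise to a representation so that its fairness can be certified. We use their idea of smoothing. Their bound is exponential in the total signal-to-noise ratio, hence in $n$ when each coordinate keeps a constant signal. High-confidence certificates are given in [11], [12]. The closest exact results are those of Aimoldin et al. [13] and Kaleem [14]. They compute the minimax risk of *linear* erasers when the groups differ by a mean shift. We allow arbitrary encoders and an arbitrary sensitive attribute.

**Tools.** Learning through low-degree approximation goes back to Linial, Mansour and Nisan [15]. Our erasure step is Marton's coupling [16], which Beigi et al. [17] made algorithmic. The decomposition of polynomials into nearly Gaussian pieces is due to Kane [18] and De and Servedio [19]; see also [20], [21]. De, Mossel and Neeman [22] applied it to noise stability. We prove the version we need, using a characteristic-function argument in the manner of [24]. Passing to a Gaussian limit and applying Borell's inequality [25] follows the proof of Majority is Stablest [23].

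## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** The data are $X=(X_1,\dots,X_n)$. The *factors* $X_i$ are independent, with a known law $\mu$ of full support on a finite set $\mathcal X$. One factor may be a block of dependent features. The sensitive attribute is $S\in\{0,1\}$. The function $\eta(x)=P(S=1\mid X=x)$ is arbitrary and unknown, and $r=P(S=1)\in(0,1)$.

An *encoder* is a randomized map $f$ that produces $Z=f(X)$ without seeing $S$. A user chooses $h(Z)\in[0,1]$ and predicts $\hat Y\sim\mathrm{Bern}(h(Z))$. A *task on* $I\subseteq\{1,\dots,n\}$ is a binary label $Y$ generated from $X_I$ and independent noise. We write $p=P(Y=1)\in(0,1)$, $a=P(Y=1\mid S=0)$ and $b=P(Y=1\mid S=1)$. For a distribution $\nu$, we write $\nu(y)$ for the mean of a function $y$.

**Problem Statement.** A *learner* maps $N$ independent samples of $(X,S)$, and its own randomness, to an encoder. It must keep $Z$ discriminative for a large family of tasks. Subject to this, it should make $Z$ as fair as possible for the worst $\eta$. All properties of $Z$ refer to a fresh individual, with the learned encoder held fixed.

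### 3.2 Representation Fairness and Discriminativeness

Let $\mathcal Z_s$ be the law of $Z$ given $S=s$, and $\mathcal Z^y$ its law given $Y=y$. Following [1], the *fairness coefficient* is $d_{TV}(\mathcal Z_0,\mathcal Z_1)$, and $Z$ is *$\alpha$-fair* if this is at most $\alpha$. The *discriminativeness coefficient* is
$$\beta(Z,Y)=1-d_{TV}(\mathcal Z^0,\mathcal Z^1).$$
It equals the least possible sum of the false positive and false negative rates.

Fix a finite nonempty list $\mathcal Y$ of functions $y:\mathcal X\to[0,1]$ with $0<\mu(y)<1$. The *benchmark* consists of the $n|\mathcal Y|$ tasks $Y\sim\mathrm{Bern}(y(X_i))$. For a vector of predictions $c\in\{0,1\}^{\mathcal Y}$, put
$$L(x,c)=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\Big[(1-c_y)\frac{y(x)}{\mu(y)}+c_y\frac{1-y(x)}{1-\mu(y)}\Big].$$
The benchmark average of $\beta(Z,Y)$ is the minimum of $\mathbb E\,\frac1n\sum_iL(X_i,c_i(Z))$ over all predictions $c_i(Z)$.

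**Definition 1.** An encoder is *$(\beta,\delta)$-discriminative* if there are predictions $c_i(Z)$ with
$$P\Big(\frac1n\sum_iL(X_i,c_i(Z))>\beta+\delta\Big)\le\delta.$$

This is the excess-distortion criterion of source coding. It asks that almost every individual be represented well, and it implies a benchmark average of at most $\beta+O(\delta)$. The benchmark only measures utility. Our fairness guarantees also cover tasks outside it.

### 3.3 Group Fairness

We use the seven notions of [1]. Write $P_s$ for probability given $S=s$.

| Notion | Definition |
|---|---|
| Statistical Parity (SP) | $\lvert P_1(\hat Y=1)-P_0(\hat Y=1)\rvert$ |
| Disparity of Opportunity (DOpp) | $\lvert P_1(\hat Y=1\mid Y=1)-P_0(\hat Y=1\mid Y=1)\rvert$ |
| Disparity of Regret (DR) | As DOpp, with $Y=0$ |
| Disparity of Odds (DOdds) | $(\mathrm{DOpp}+\mathrm{DR})/2$ |
| Disparity of Positive Calibration (DPC) | $\frac12\sum_t\lvert P_1(Y=1,h(Z)=t)-P_0(Y=1,h(Z)=t)\rvert$ |
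| Disparity of Negative Calibration (DNC) | As DPC, with $Y=0$ |
| Disparity of Calibration (DC) | $(\mathrm{DPC}+\mathrm{DNC})/2$ |

### 3.4 The One-Factor Problem and the Gaussian Problem

A *channel* randomly maps $X_1$ to a variable $W_1$ with finite range $\mathcal W$. Its *maximal correlation* $\rho$ is the largest correlation between a function of $X_1$ and a function of $W_1$. Its *loss* is $\min_c\mathbb E\,L(X_1,c(W_1))$.

**Definition 2.** $\rho_*=\rho_*(\beta)$ is the least maximal correlation of a channel with loss at most $\beta$.

Throughout, $\beta$ is a feasible target with $0<\rho_*<1$. For a distribution $\nu$ on $\mathcal X$, let $\ell(\nu)=\min_c\nu(L(\cdot,c))$.

**Lemma 1.** The minimum in Definition 2 is attained. Moreover, there is a vector-valued function $\xi$ on $\mathcal X$, with $\mu(\xi)=0$ and $\mu(|\xi|^2)=1$, such that the following holds. If $\pi_n$ are laws of a random distribution $\nu$ with $\int\nu\,d\pi_n\to\mu$ and $\limsup\int\ell\,d\pi_n\le\beta$, then
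$$\liminf\int|\nu(\xi)|^2\,d\pi_n\ge\rho_*^2 .$$

*Proof.* Let the vector $e$ list an orthonormal basis of the mean-zero functions on $\mathcal X$. Describe a channel by the law $\pi$ of the posterior $\nu=P(X_1\in\cdot\mid W_1)$. Every finitely supported $\pi$ with mean $\mu$ arises in this way. The loss is $\int\ell\,d\pi$, and $\rho^2$ is the top eigenvalue of $M(\pi)=\int\nu(e)\nu(e)^\top d\pi$.

The set $\mathcal P$ of all laws $\pi$ with mean $\mu$ and $\int\ell\,d\pi\le\beta$ is convex and weakly compact. By Carathéodory's theorem, each member has a finitely supported counterpart with the same mean, loss and $M$. Hence the minimum is attained. By the minimax theorem,
$$\rho_*^2=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \min_{\pi\in\mathcal P}\operatorname{tr}(\Sigma M(\pi)).$$
Take $\xi=\Sigma^{1/2}e$ for a maximizing $\Sigma$. The claim follows because every weak limit point of $(\pi_n)$ lies in $\mathcal P$. ∎

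For jointly normal standard variables $A,B$ with correlation $\kappa$, put
$$C_\kappa(s,u)=P(A\le s,B\le u)-\Phi(s)\Phi(u),\qquad G_\kappa(r)=\max_uC_\kappa(\Phi^{-1}(r),u),$$
with $G_\kappa(0)=G_\kappa(1)=0$. It is classical that $C_\kappa$ is continuous and nondecreasing in $\kappa\in[-1,1]$, and that $C_\kappa(0,0)=\arcsin(\kappa)/(2\pi)$.

**Lemma 2.** Let $0\le\kappa<1$. Then $G_\kappa(r)=r(1-r)\Lambda_r(\kappa)$, and $G_\kappa$ is continuous and concave on $[0,1]$. Let $A,B$ be jointly Gaussian vectors such that every linear function of $A$ has correlation at most $\kappa$ with every linear function of $B$. Then all measurable $[0,1]$-valued $F,F'$ satisfy
$$\operatorname{Cov}(F(A),F'(B))\le G_\kappa(\mathbb EF(A)). \tag{2}$$

*Proof.* The case $\kappa=0$ is immediate. Otherwise put $s=\Phi^{-1}(r)$, $\gamma=\sqrt{1-\kappa^2}$ and $\tau=(1-\gamma)/\kappa=\tan(\frac12\arcsin\kappa)$. The derivative of $C_\kappa(s,u)$ in $u$ has the sign of $(s-\kappa u)/\gamma-s$, so the maximum is at $u=\tau s$. Since $\tau-\kappa=-\gamma\tau$,
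$$G_\kappa'(r)=\Phi\big((\tau s-\kappa s)/\gamma\big)-\Phi(\tau s)=1-2\Phi(\tau s). \tag{3}$$
This decreases in $r$. The function $\frac1\pi\int_0^\tau e^{-s^2(1+x^2)/2}(1+x^2)^{-1}dx$ has the same derivative in $r$, and both functions vanish at the endpoints. Substituting $x=\tan\theta$ gives (1).

For standard Gaussian vectors with cross-covariance $\kappa I$, Borell's theorem [25], [26, Ch. 11] states that the covariance in (2) is at most $C_\kappa(s,u)$, where $\Phi(s)$ and $\Phi(u)$ are the two means.

In general, standardize $A$ and $B$. Their cross-covariance $M$ then has operator norm at most $\kappa$. Let $B'$ be standard with cross-covariance $\kappa I$ with $A$. We can realize $B$ as $M^\top B'/\kappa$ plus independent Gaussian noise of covariance $I-M^\top M/\kappa^2$. Apply Borell's theorem to $F(A)$ and $\mathbb E[F'(B)\mid B']$. ∎

## 4 Guaranteeing Fairness from Samples

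### 4.1 The Learner

Fix a channel, and let $W=(W_1,\dots,W_n)$ result from applying it independently to each factor.

On a product of copies of a finite probability space, choose an orthonormal basis $1,e_1,e_2,\dots$ for one coordinate. A *monomial of degree $j$* is a product of nonconstant basis functions in $j$ distinct coordinates. We index it by a set of $j$ coordinates, each labelled with its basis function. Let $H_j$ be the span of these monomials; it does not depend on the basis. A *polynomial of degree at most $d$* is an element of $H_0\oplus\dots\oplus H_d$.

Let $\mathcal Q_k$ be the class of functions
$$q(w)=\operatorname{clip}_{[0,1]}\Big(\sum_{l=1}^k t_l\cos U_l(w)\Big),\qquad |t_l|\le1,\quad \deg U_l\le d,\quad \|U_l\|_2\le k .$$

**Algorithm 1** (parameters $d,K,\varepsilon$).

1. Pass every training record through the channel to obtain samples of $(W,S)$.
2. For $k=1,\dots,K$, compute a least-squares fit $q_k\in\mathcal Q_k$ of $S$.
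3. Round each fit to $\bar q_k=\varepsilon\lfloor q_k/\varepsilon\rfloor$.
4. Output the encoder $X\to W\to Z$ whose second step makes $Z$ independent of $(\bar q_1(W),\dots,\bar q_K(W))$, using Lemma 4 below.

**Theorem 1.** Fix a channel with maximal correlation $\rho<1$, an integer $d\ge1$ and $\varepsilon\in(0,1)$. There are constants $K,C$, independent of $n$ and $\eta$, such that the following holds for $N\ge Cn^d$. Put
$$\alpha=\Lambda_r(\rho^{d+1})+\frac{\varepsilon}{r(1-r)} .$$
With probability at least $1-\varepsilon$ over training, Algorithm 1 returns an $\alpha$-fair encoder. On the same event there are weights $\omega_i\ge0$ with $\sum_i\omega_i^2\le C$ such that, for every set $I$, every task $Y$ on $I$ and every predictor $h$,
$$\beta(Z,Y)\le\beta(W,Y)+\omega,\qquad \mathrm{SP},\ \mathrm{DOpp},\ \mathrm{DR},\ \mathrm{DOdds}\le\alpha+\omega,$$
$$\mathrm{DPC}\le p\alpha+\omega,\qquad \mathrm{DNC}\le(1-p)\alpha+\omega,\qquad \mathrm{DC}\le\alpha/2+\omega,$$
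where $\omega=\sum_{i\in I}\omega_i/\big(r(1-r)p(1-p)\big)$.

If the channel has loss at most $\beta$, every output is $(\beta,Cn^{-1/4})$-discriminative.

Only $C/\delta^2$ factors can have weight above $\delta$. Thus, for base rates bounded away from 0 and 1, $\omega$ is small for every task of bounded size that avoids a bounded set of factors. It is also $o(1)$ for almost all sets $I$ of any size $o(\sqrt n)$.

### 4.2 Results on Polynomials

We use two standard facts.

- **Hypercontractivity** [26, Ch. 10]. A polynomial $F$ of bounded degree satisfies $\|F\|_4=O(\|F\|_2)$, uniformly in $n$.
- **Tensorization** [27]. Conditional expectation given $W$ maps the space $H_j$ of $X$ into the space $H_j$ of $W$, with norm at most $\rho^j$. The same holds with $X$ and $W$ exchanged.

For $F\in H_j$ with $j\ge2$, define
$$\lambda(F)=\max\big\{\mathbb E[FF'F'']:\ F'\in H_l,\ F''\in H_{j-l},\ 1\le l<j,\ \|F'\|_2,\|F''\|_2\le1\big\}.$$
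This is a form of eigenregularity [19].

Write $\hat F(M_1M_2)$ for the coefficient of the union of two labelled sets, taken to be zero if their coordinates overlap. Then $\lambda(F)$ is the largest operator norm among the matrices $(\hat F(M_1M_2))_{|M_1|=l,\,|M_2|=j-l}$. In particular, $\lambda$ is subadditive. It is also unchanged when a polynomial in $X$, or in $W$, is viewed as a polynomial in the pairs $(X_i,W_i)$, because extending the basis only pads these matrices with zeros.

**Lemma 3.** Let $d\ge1$, let $A=\sum_{j=d+1}^JA_j$ with $A_j\in H_j$, and let $U$ have degree at most $d$. Put $\lambda=\max_j\lambda(A_j)$ and $\iota=\sqrt{-1}$. Then
$$\mathbb Ee^{\iota(A+U)}=e^{-\mathbb EA^2/2}\,\mathbb Ee^{\iota U}+O(\lambda).$$
The implied constant depends only on $J$, the one-coordinate law, and a bound on $\|A\|_2+\|U\|_2$.

*Proof.* Let $\mathbb E_i$ average over coordinate $i$, and put $\partial_i=\mathrm{Id}-\mathbb E_i$. The operator $\partial_i$ keeps the monomials that contain coordinate $i$, so $\sum_i\partial_i$ multiplies $H_j$ by $j$. Define
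$$\Gamma(F,F')=\sum_i\mathbb E_i[\partial_iF\,\partial_iF'].$$
We first show that, for $F\in H_j$ with $j\ge2$ and $F'\in H_k$ with $k\le j$,
$$\max_i\|\partial_iF\|_2=O(\lambda(F)),\qquad \big\|\Gamma(F,F')-j\,\mathbb E[FF']\big\|_2=O(\lambda(F)\|F'\|_2). \tag{4}$$

The first bound holds because the coefficients of $\partial_iF$ form boundedly many rows of the matrix with $l=1$.

For the second, note that $\mathbb E\Gamma(F,F')=j\,\mathbb E[FF']$. Let $F''$ have mean zero and degree at most $2j$. Expand
$$\mathbb E[\Gamma(F,F')F'']=\sum_i\mathbb E[\partial_iF\,\partial_iF'\,\mathbb E_iF'']$$
into triples of monomials. A triple contributes only if no coordinate occurs exactly once, and each coordinate occurring exactly twice has the same label both times.

Let $M_1$, $M_2$, $M_3$ be the labelled sets shared by exactly the first and second, the first and third, and the second and third monomials. Let $T_1,T_2,T_3$ be the three labellings of the coordinates common to all three. The sum over $i$ counts the triple $|M_1|$ times. If $|M_1|=j$, then $k\le j$ forces the third monomial to be constant, and its coefficient is zero. So we may assume $1\le|M_1|<j$.

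Fix $T_1,T_2,T_3$ and the sizes of $M_1,M_2,M_3$. The contribution is a bounded multiple of
$$\sum_{M_1,M_2,M_3}\hat F(T_1M_1M_2)\,\hat F'(T_2M_1M_3)\,\hat F''(T_3M_2M_3).$$
This is the trace of a product of three matrices. The first is a submatrix of a matrix defining $\lambda(F)$. The trace is therefore at most $\lambda(F)$ times the Frobenius norms of the other two, in absolute value.

Now sum over $T_1,T_2,T_3$ and the sizes by Cauchy–Schwarz. Each coefficient is counted boundedly often, so the total is $O(\lambda(F)\|F'\|_2\|F''\|_2)$. Taking $F''=\Gamma(F,F')-\mathbb E\Gamma(F,F')$ proves (4).

Next put $\tilde A=\sum_jA_j/j$ and $F=\theta A+U$ for $\theta\in[0,1]$. We have
$$e^{\iota F}=e^{\iota\mathbb E_iF}\big(1+\iota\,\partial_iF+O(|\partial_iF|^2)\big),\qquad |e^{\iota\mathbb E_iF}-e^{\iota F}|\le|\partial_iF| .$$
Since $\mathbb E_i\partial_i\tilde A=0$, these estimates and Hölder's inequality give
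$$\mathbb E[Ae^{\iota F}]=\sum_i\mathbb E[\partial_i\tilde A\,e^{\iota F}]=\iota\,\mathbb E[\Gamma(\tilde A,F)e^{\iota F}]+O\Big(\sum_i\|\partial_i\tilde A\|_2\|\partial_iF\|_4^2\Big).$$
The error is $O(\lambda)$, by (4), hypercontractivity and $\sum_i\|\partial_iF\|_2^2\le J\|F\|_2^2$.

Apply (4) to each pair of homogeneous parts, with the part of higher degree first. This gives $\|\Gamma(\tilde A,F)-\theta\,\mathbb EA^2\|_2=O(\lambda)$. Hence $\chi(\theta)=\mathbb Ee^{\iota F}$ satisfies
$$\chi'(\theta)=-\theta\,\mathbb E[A^2]\,\chi(\theta)+O(\lambda).$$
Integrating from 0 to 1 proves the lemma. ∎

### 4.3 Results on Least Squares

Let $g=\mathbb E[\eta(X)\mid W]=P(S=1\mid W)$ and $\kappa=\rho^{d+1}$. The next theorem bounds the part of $g$ that the fits miss.

**Theorem 2.** For the channel, $d$ and $\varepsilon$ of Theorem 1, there is $K$ such that, for every $n$ and $\eta$, some $k\le K$ has the following property. Every $q\in\mathcal Q_k$ with
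$$\|g-q\|_2^2\le\min_{q'\in\mathcal Q_k}\|g-q'\|_2^2+1/K \tag{5}$$
satisfies
$$\big\|(g-r)-(q-\mathbb Eq)\big\|_1\le2G_\kappa(r)+\varepsilon. \tag{6}$$

*Proof.* Suppose not. For each $K$ there are then $n_K$, $\eta_K$ and functions $q_{k,K}\in\mathcal Q_k$, for $k\le K$, that satisfy (5) and violate (6).

Fix a nonprincipal ultrafilter on the indices $K$. Form the ultraproduct of the finite probability spaces of $(X,W)$, with its Loeb measure [28]. On this space, a sequence $F_K$ bounded in some $L^t$, $t>1$, has an integrable pointwise ultralimit $F$, and $\mathbb EF=\lim\mathbb EF_K$. Ultralimits commute with continuous functions. Write $\eta,g,r,q_k$ for the limits of our sequences. All $\sigma$-algebras below include the null sets.

*Step 1: the high-degree directions are Gaussian.* Let $\mathcal H_j^X$ consist of the limits of $L^2$-bounded sequences from the spaces $H_j$ of $X$. By hypercontractivity, taking limits preserves inner products. Thus $\mathcal H_j^X$ is isometric to an ultraproduct of Hilbert spaces, and so is closed.

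Let $\mathcal F_j^X$ be the $\sigma$-algebra generated by $\mathcal H_0^X,\dots,\mathcal H_j^X$, and $\mathcal F_\infty^X$ the one generated by all degrees. For $j>d$, let $\mathcal G_j^X$ be the orthogonal complement in $\mathcal H_j^X$ of its $\mathcal F_{j-1}^X$-measurable elements. Let $\mathcal G^X$ be the linear span of these spaces. By induction on the degree, $\mathcal F_d^X$ and $\mathcal G^X$ together generate $\mathcal F_\infty^X$. Define the same objects for $W$.

Let $A=\lim A_K\in\mathcal G_j^X$. We claim that $\lim\lambda(A_K)=0$. Choose $F_K',F_K''$ attaining $\lambda(A_K)$. We may take their degrees, which are below $j$, to be constant along the ultrafilter. The degree-$j$ part of $F_K'F_K''$ is this product minus its parts of lower degree, and all these parts are $L^2$-bounded. Its limit is therefore an $\mathcal F_{j-1}^X$-measurable element of $\mathcal H_j^X$. It is orthogonal to $A$, which proves the claim. The same argument applies to $W$.

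Apply Lemma 3 on the product space of the pairs $(X_i,W_i)$. In the limit,
$$\mathbb Ee^{\iota(A+U)}=e^{-\mathbb EA^2/2}\,\mathbb Ee^{\iota U}$$
for all $A\in\mathcal G^X+\mathcal G^W$ and all $U\in\sum_{j\le d}(\mathcal H_j^X+\mathcal H_j^W)$. Hence $\mathcal G^X$ and $\mathcal G^W$ are jointly Gaussian, and together they are independent of $\mathcal F_d^X\vee\mathcal F_d^W$. By tensorization, all correlations between $\mathcal G^X$ and $\mathcal G^W$ are at most $\kappa$.

*Step 2: only polynomial information passes through the channel.* The function $g_K$ is within $\rho^{J+1}$, in $L^2$, of its part of degree at most $J$. Since $\rho<1$, the limit $g$ is $\mathcal F_\infty^W$-measurable. Put $\eta'=\mathbb E[\eta\mid\mathcal F_\infty^X]$. We claim that
$$\mathbb E[gu]=\mathbb E[\eta'u]\qquad\text{for all }u\in L^2(\mathcal F_\infty^W). \tag{7}$$

We use the following density fact. If $U$ ranges over a linear space of random variables that contains the constants, the span of the functions $\cos U$ is dense in $L^2$ of the generated $\sigma$-algebra. Indeed, this span is an algebra of bounded functions that contains 1 and generates that $\sigma$-algebra.

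It therefore suffices to prove (7) when $u=\lim u_K(W)$ with uniformly bounded $u_K$. Put $v=\lim\mathbb E[u_K\mid X]$. As with $g$, this limit is $\mathcal F_\infty^X$-measurable. We have $\mathbb E[\zeta u]=\mathbb E[\zeta v]$ whenever $\zeta$ is a limit of uniformly bounded functions of $X$, and hence by density also for $\zeta=\eta'$. Thus
$$\mathbb E[gu]=\mathbb E[\eta u]=\mathbb E[\eta v]=\mathbb E[\eta'v]=\mathbb E[\eta'u].$$

*Step 3: the Gaussian bound.* Put $g^*=\mathbb E[g\mid\mathcal F_d^W]$ and $h=\mathbf 1\{g>g^*\}$. By (7),
$$\tfrac12\|g-g^*\|_1=\mathbb E[(g-g^*)h]=\mathbb E\big[\eta'\,(h-\mathbb E[h\mid\mathcal F_d^W])\big]. \tag{8}$$
Approximate $\eta'$ and $h$ in $L^2$ by their conditional expectations given finitely many generators. These have the form $F(U,A)$ and $F'(V,B)$. Here $U$ and $V$ are tuples measurable for $\mathcal F_d^X$ and $\mathcal F_d^W$, and $A$ and $B$ are tuples from $\mathcal G^X$ and $\mathcal G^W$. Both functions take values in $[0,1]$, and $\mathbb EF=r$.

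By Step 1, $(A,B)$ is independent of $\mathcal F_d^X\vee\mathcal F_d^W$. So for these approximations the right side of (8) equals
$$\mathbb E\operatorname{Cov}(F,F'\mid U,V)\le\mathbb E\,G_\kappa\big(\mathbb E[F\mid U,V]\big)\le G_\kappa(r).$$
The first inequality is (2), and the second is concavity. Therefore $\|g-g^*\|_1\le2G_\kappa(r)$.

*Step 4: the fits converge to $g^*$.* Each $q_k$ is a clipped sum of $k$ cosines of limit polynomials of degree at most $d$, so it is $\mathcal F_d^W$-measurable. By (5), it minimizes the distance to $g$ among all limit functions obeying the constraints of $\mathcal Q_k$. Every such function $q$ satisfies
$$\|g-q\|_2^2=\|g-g^*\|_2^2+\|g^*-q\|_2^2 .$$
Any finite combination of cosines obeys these constraints for large $k$, after repeating terms. Clipping cannot increase its distance to $g^*$. The density fact now gives $q_k\to g^*$ in $L^2$.

Since $\mathbb Eg^*=r$, the left side of (6) for $q_k$ tends to $\|g-g^*\|_1\le2G_\kappa(r)$ as $k\to\infty$. By assumption it is at least $2G_\kappa(r)+\varepsilon$ for every $k$. This is a contradiction. ∎

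### 4.4 Erasing the Fits

**Lemma 4** (Marton's coupling [16]). Let $T$ be a function of $W$ with at most $M$ values. There is a randomized map from $W$ to $Z\in\mathcal W^n$ such that $Z$ is independent of $T$, and the numbers $\delta_i=P(Z_i\ne W_i)$ satisfy $\sum_i\delta_i^2\le\frac12\ln M$.

*Proof.* Let $\nu$ be the law of $W_1$, and $\nu_i$ the conditional law of $W_i$ given $(T,W_{<i})$. Draw $Z_i$ from $W_i$ by a maximal coupling of $\nu_i$ with $\nu$, using fresh randomness.

The earlier outputs were generated from $(T,W_{<i})$. Hence, given $(T,W_{<i},Z_{<i})$, the variable $W_i$ still has law $\nu_i$, and $Z_i$ has law $\nu$. So $Z$ is independent of $T$. By Pinsker's inequality and the chain rule,
$$\sum_i\delta_i^2\le\tfrac12\sum_i\mathbb E\,\mathrm{KL}(\nu_i\,\|\,\nu)=\tfrac12I(T;W)\le\tfrac12\ln M.\qquad∎$$

**Lemma 5.** Suppose $X_1,\dots,X_n$ are conditionally independent given $V$. For every square-integrable $F$ there are numbers $\tau_i\ge0$ with $\sum_i\tau_i^2\le\operatorname{Var}F$ such that, for all $I$,
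$$\big\|\mathbb E[F\mid V,X_I]-\mathbb E[F\mid V]\big\|_1\le\sum_{i\in I}\tau_i .$$

*Proof.* Let $\Delta_i=\mathbb E[F\mid V,X_{\le i}]-\mathbb E[F\mid V,X_{<i}]$ and $\tau_i=\|\Delta_i\|_2$. These martingale differences are orthogonal. By conditional independence, $\mathbb E[\Delta_i\mid V,X_I]=0$ for $i\notin I$. So the difference in the statement equals $\sum_{i\in I}\mathbb E[\Delta_i\mid V,X_I]$. ∎

*Proof of Theorem 1.* Take $K$ from Theorem 2.

*Estimation.* The polynomials in $W$ of degree at most $d$ form a space of dimension $D\le(n|\mathcal W|)^d$. By Cauchy–Schwarz, its ball of radius $K$ has Rademacher complexity at most $K\sqrt{D/N}$. Cosine, clipping and the squared loss on $[0,1]$ are Lipschitz. By symmetrization and the contraction principle [29], the expected supremum over $\mathcal Q_K$ of the gap between empirical and true squared loss is $O(K^2\sqrt{D/N})$.

For large $C$, this supremum is at most $1/(2K)$ with probability $1-\varepsilon$. On that event every $q_k$ satisfies (5). Rounding changes the left side of (6) by at most $\varepsilon$. So for one of the rounded fits $\bar q$, the function $R=|(g-r)-(\bar q-\mathbb E\bar q)|$ satisfies
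$$\mathbb ER\le2G_\kappa(r)+2\varepsilon=2r(1-r)\alpha .$$

*Weights.* Lemma 4 applies with $M\le(1+1/\varepsilon)^K$ and gives numbers $\delta_i$. Apply Lemma 5 three times: to $S$ with $V=W$, to $R$ with trivial $V$, and to $S$ with trivial $V$. Call the resulting numbers $\tau_i,\tau_i',\tau_i''$, and set
$$\omega_i=\delta_i+\tau_i+\tau_i'+\tau_i''.$$
Their squares have a sum bounded independently of $n$ and $\eta$. Write $\omega_I=\sum_{i\in I}\omega_i$.

*The main estimate.* Let $u=u(X_I)\in[0,1]$ and $|\phi(Z)|\le1$. We show that
$$\mathbb E[(S-r)\,\phi(Z)\,u]\le2r(1-r)\alpha\,\mathbb Eu+\omega_I. \tag{9}$$
Split $S-r$ into three terms.

1. The term $S-g$ contributes at most $\|\mathbb E[S\mid W,X_I]-g\|_1\le\sum_{I}\tau_i$, because $Z$ is generated from $W$ alone.
2. The term $(g-r)-(\bar q-\mathbb E\bar q)$ contributes at most $\mathbb E[Ru]\le\mathbb ER\,\mathbb Eu+\sum_I\tau_i'$.
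3. For the term $\bar q-\mathbb E\bar q$, we may replace $u$ by $\bar u(W_I)=\mathbb E[u\mid W]$. Replacing this in turn by $\bar u(Z_I)$ costs at most $\sum_I\delta_i$. The resulting expectation is zero, because $Z$ is independent of $\bar q(W)$.

This proves (9).

*The seven notions.* Taking $I=\emptyset$ and $u=1$ shows that $Z$ is $\alpha$-fair, which bounds SP. Next take $u=P(Y=1\mid X_I)$ and put $m_s(z)=P_s(Z=z,Y=1)$. Then
$$m_1(z)-m_0(z)=\frac{\mathbb E[(S-r)\,u\,\mathbf 1\{Z=z\}]}{r(1-r)} .$$
By (9) and the definition of $\tau_i''$,
$$\tfrac12\|m_1-m_0\|_1\le p\alpha+\frac{\omega_I}{2r(1-r)},\qquad |a-b|\le\frac{\omega_I}{r(1-r)} .$$
The first inequality bounds DPC. Since $p$ lies between $a$ and $b$, the triangle inequality gives
$$\mathrm{DOpp}\le\tfrac12\Big\|\frac{m_1}b-\frac{m_0}a\Big\|_1\le\frac{\|m_1-m_0\|_1+|a-b|}{2p}\le\alpha+\omega .$$
Replacing $Y$ by $1-Y$ bounds DNC and DR. Averaging bounds DOdds and DC.

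*Discriminativeness.* An optimal predictor of $Y$ from $W$ uses only $W_I$. Running it on $Z_I$ increases the sum of its error rates by at most $\sum_I\delta_i/\min(p,1-p)\le\omega$.

Finally, let $c$ attain the loss of the channel. The average $\frac1n\sum_iL(X_i,c(W_i))$ has mean at most $\beta$ and variance $O(1/n)$. Replacing $W$ by $Z$ changes it by $O(\frac1n\sum_i\delta_i)=O(n^{-1/2})$ in $L^1$. This holds for every training sample, and Markov's inequality gives the last claim. ∎

## 5 Optimality of the Guarantee

### 5.1 Results on the Fairness Coefficient

**Theorem 3.** Fix $r\in(0,1)$ and an integer $d\ge0$, and let $N=o(n^{d+1})$. Consider any learners whose outputs are $(\beta,o(1))$-discriminative with probability $1-o(1)$, uniformly in $\eta$. There are sensitive attributes with $P(S=1)\to r$ for which
$$\mathbb E\,d_{TV}(\mathcal Z_0,\mathcal Z_1)\ge\Lambda_r(\rho_*^{\,d+1})-o(1),$$
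where the expectation is over training.

If $r=1/2$ and $d$ is odd, the same conclusion holds assuming only that the expected benchmark average of $\beta(Z,Y)$ is at most $\beta+o(1)$, uniformly in $\eta$.

*Proof.* Put $j=d+1$ and $s=\Phi^{-1}(r)$. With $\xi$ from Lemma 1, define
$$\psi(x)=n^{-1/2}\big(\xi(x_1),\dots,\xi(x_n)\big),\qquad \hat\psi=\psi/|\psi| .$$
If $\psi(x)=0$, let $\hat\psi(x)$ be any unit vector. The norm $|\psi(X)|$ is bounded and tends to 1 in probability.

*Step 1: a random sensitive attribute.* Let $\Theta$ be an order-$j$ tensor with independent standard normal entries, and set
$$S=\mathbf 1\{\langle\Theta,\psi(X)^{\otimes j}\rangle\le s\}.$$
For an independent copy $X'$ of $X$, we have $\langle\psi(X),\psi(X')\rangle\to0$ in probability. Hence $r_\Theta=P(S=1\mid\Theta)$ satisfies $\mathbb Er_\Theta\to r$ and $\mathbb Er_\Theta^2\to r^2$. So $r_\Theta\to r$ in probability.

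*Step 2: the sample reveals little of $\Theta$.* Every fixed orthogonal projection $\Pi$ of rank at most $N$ satisfies
$$\mathbb E\,|\Pi\psi(X)^{\otimes j}|^2\le2\,j!\,N/n^j+O(1/n)=o(1). \tag{10}$$
To see this, split the tensor into the blocks $n^{-j/2}\xi(X_{i_1})\otimes\dots\otimes\xi(X_{i_j})$. Blocks with a repeated index have total squared norm $O(1/n)$. Among the others, blocks with different index sets are uncorrelated. Each index set has $j!$ orderings, and $\operatorname{Cov}\xi(X_1)\preceq I$. So the second-moment matrix of this part has operator norm at most $j!/n^j$, which gives (10).

Now let $\Pi$ project onto the span of the tensors $\psi(x)^{\otimes j}$ of the training inputs. Let $\Theta''$ be an independent copy of $\Theta$, and put
$$\Theta'=(I-\Pi)\Theta+\Pi\Theta''.$$
Given the training inputs, $\Theta'$ is standard Gaussian and independent of $\Pi\Theta$, which determines the training labels. Therefore $\Theta'$ is independent of $(f,X,Z)$, where $f$ is the learned encoder and $X$ is a fresh individual.

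By (10), the difference $\langle\Theta,\psi(X)^{\otimes j}\rangle-\langle\Theta',\hat\psi(X)^{\otimes j}\rangle$ tends to 0 in probability. The second inner product is standard normal. Hence
$$S'=\mathbf 1\{\langle\Theta',\hat\psi(X)^{\otimes j}\rangle\le s\}$$
equals $S$ with probability $1-o(1)$.

*Step 3: a downstream predictor.* Let $v(z)$ be a unit vector depending only on $f$ and $z$, to be chosen below. Let $u$ maximize $C_{\rho_*^j}(s,u)$, and put
$$h(z)=\mathbf 1\{\langle\Theta',v(z)^{\otimes j}\rangle\le u\},\qquad t=\langle\hat\psi(X),v(Z)\rangle .$$
Given $(f,X,Z)$, the inner products defining $S'$ and $h(Z)$ are jointly normal and standard, with correlation $t^j$. Thus $\mathbb E[(S'-r)h(Z)]=\mathbb E\,C_{t^j}(s,u)$.

Given $(\Theta,\Theta',f)$, the function $h$ is a fixed predictor, so
$$\mathbb E[(S-r_\Theta)h(Z)\mid\Theta,\Theta',f]\le r_\Theta(1-r_\Theta)\,d_{TV}(\mathcal Z_0,\mathcal Z_1).$$
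Taking expectations gives
$$r(1-r)\,\mathbb E\,d_{TV}(\mathcal Z_0,\mathcal Z_1)\ge\mathbb E\,C_{t^j}(s,u)-o(1). \tag{11}$$

*Step 4: discriminativeness makes $t$ large.* Choose $\delta_n\to0$, with $\delta_n\ge n^{-1/3}$, so that $f$ is $(\beta,\delta_n)$-discriminative with probability $1-o(1)$. Let $c_i$ be the corresponding predictions. Let $B_z$ be the set of $x$ whose empirical distribution is within $\delta_n$ of $\mu$ in total variation and which satisfy
$$\frac1n\sum_iL(x_i,c_i(z))\le\beta+\delta_n .$$
Then $X\in B_Z$ with probability $1-o(1)$.

Take any distribution on $B_z$, with marginals $\nu_1,\dots,\nu_n$. Their average is within $\delta_n$ of $\mu$, and $\frac1n\sum_i\ell(\nu_i)\le\beta+\delta_n$. Apply Lemma 1 to the uniform law on $\nu_1,\dots,\nu_n$. The mean of $\psi$ under our distribution has squared norm
$$\frac1n\sum_i|\nu_i(\xi)|^2\ge\rho_*^2-o(1).$$
The error is uniform, because Lemma 1 covers every sequence of such distributions.

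So the convex hull of $\psi(B_z)$ has distance at least $\rho_*-o(1)$ from the origin. Let $v(z)$ be the direction of its nearest point, and choose $v(z)$ arbitrarily if $B_z$ is empty or undefined. Then $\langle\psi(x),v(z)\rangle\ge\rho_*-o(1)$ for every $x\in B_z$. Hence $t\ge\rho_*-o(1)$ with probability $1-o(1)$.

By monotonicity and continuity of $C_\kappa$, the right side of (11) is at least $G_{\rho_*^j}(r)-o(1)$. Lemma 2 gives the claimed bound on average over $\Theta$. Since $r_\Theta\to r$ in probability, some fixed choices of $\Theta$ satisfy both requirements.

*The average criterion.* Let $r=1/2$ and let $j$ be even, so that $s=u=0$. Take $v(Z)$ to be the direction of $\mathbb E[\psi(X)\mid f,Z]$. Apply Lemma 1 to the law of the posterior of $X_i$ given $(f,Z)$, with $i$ uniformly random. This law has mean $\mu$, and its loss is the expected benchmark average. Therefore
$$\mathbb E\langle\psi(X),v(Z)\rangle^2\ge\mathbb E\,\big|\mathbb E[\psi(X)\mid f,Z]\big|^2\ge\rho_*^2-o(1),$$
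and so $\mathbb Et^2\ge\rho_*^2-o(1)$. The function $x\mapsto\arcsin(x^{j/2})$ is convex and increasing on $[0,1]$. By Jensen's inequality, the right side of (11) is at least $\arcsin(\rho_*^j)/(2\pi)-o(1)$. We conclude as before. ∎

### 5.2 Results on the Seven Notions

**Proposition 1.** Let $P(S=1)$ stay bounded away from 0 and 1, and let $Z$ have fairness coefficient $\alpha$. There is one predictor such that, for all but $o(n)$ benchmark tasks and up to errors $o(1)$,
$$\mathrm{SP}=\mathrm{DOpp}=\mathrm{DR}=\mathrm{DOdds}=\alpha,\quad \mathrm{DPC}=p\alpha,\quad \mathrm{DNC}=(1-p)\alpha,\quad \mathrm{DC}=\alpha/2 .$$
The error terms are uniform over encoders.

*Proof.* Choose a deterministic predictor with $\mathrm{SP}=\alpha$. Apply Lemma 5, with trivial $V$, to the indicators of the four values of $(S,\hat Y)$. For all but $O(\sqrt n)$ factors $i$, the law of $(X_i,(S,\hat Y))$ is within $O(n^{-1/4})$ of the product of its two marginals. The same then holds for $(Y,(S,\hat Y))$, for every benchmark task $Y$ on such a factor. Under exact independence, the stated values follow directly from the definitions. All denominators are bounded away from zero, so the errors are $o(1)$. ∎

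## 6 Discussions on Learning Fair Representation

### 6.1 The Exact Limit

Call a sequence of learners *admissible* if it meets the discriminativeness requirement in the first part of Theorem 3. Measure it by its limiting worst-case expected fairness coefficient over sensitive attributes with $P(S=1)\to r$.

**Corollary 1.** Let $d\ge1$, $N/n^d\to\infty$ and $N/n^{d+1}\to0$. The optimum over admissible learners is
$$\alpha_*=\Lambda_r\big(\rho_*(\beta)^{d+1}\big).$$
On all but a vanishing fraction of the benchmark, the best guarantees against arbitrary users are as follows.

| Fairness notion | Exact limit | Upper bound | Lower bound |
|---|---|---|---|
| SP, DOpp, DR, DOdds | $\alpha_*$ | Theorem 1 | Theorem 3, Proposition 1 |
| DPC | $p\,\alpha_*$ | Theorem 1 | Theorem 3, Proposition 1 |
| DNC | $(1-p)\,\alpha_*$ | Theorem 1 | Theorem 3, Proposition 1 |
| DC | $\alpha_*/2$ | Theorem 1 | Theorem 3, Proposition 1 |

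*Proof.* Use Theorem 1 with a channel attaining $\rho_*$. Let $\varepsilon\to0$ so slowly that $C=o(\min(n^{1/4},N/n^d))$. The learner is then admissible, and $\omega_i=o(1)$ for all but $o(n)$ factors. Section 5 gives the lower bounds. ∎

**Corollary 2.** Fix $\alpha\in(0,1)$ and let $x=\ln\Lambda_r^{-1}(\alpha)/\ln\rho_*(\beta)$. If $x>1$ is not an integer, then $\Theta(n^{\lfloor x\rfloor})$ samples are necessary and sufficient for an admissible learner to reach $\alpha$.

*Proof.* For $d=\lfloor x\rfloor$ we have $\Lambda_r(\rho_*^{d+1})<\alpha<\Lambda_r(\rho_*^d)$. Apply Theorem 1 with degree $d$ and a small fixed $\varepsilon$, and Theorem 3 with degree $d-1$. ∎

**Example.** Let each factor be uniform on $m$ values, with $m$ even, and let $\mathcal Y$ list the indicators of these values. Then
$$1-\ell(\nu)=\frac{m}{2(m-1)}\operatorname{avg}_x|m\nu_x-1|,\qquad \operatorname{tr}M(\pi)=\int\operatorname{avg}_x(m\nu_x-1)^2\,d\pi .$$
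Since $\rho^2\ge\operatorname{tr}M(\pi)/(m-1)$, Cauchy–Schwarz gives
$$\rho_*\ge\frac{2\sqrt{m-1}}m(1-\beta).$$
Equality holds when $1-\beta\le m/(2(m-1))$. It is attained by posteriors equal to $(1+t)/m$ on a uniformly random half of the values and $(1-t)/m$ on the rest, for a suitable $t$.

For bits this gives $\rho_*=1-\beta$. With equal groups and 90% balanced accuracy, so that $\beta=0.2$, the limits for $d=1,2,3$ are about $0.442$, $0.342$ and $0.269$. Reaching $\alpha=0.2$ takes $\Theta(n^5)$ samples.

### 6.2 Consequences for Practice

**Discriminativeness has a statistical cost.** For a fixed fairness coefficient, better discriminativeness improves the guarantees of [1]. For a fixed sample size, however, the attainable coefficient increases with $\rho_*(\beta)$. This cost comes entirely from learning, since $\alpha_*\to0$ as $d\to\infty$.

**Matching low-order moments is not enough.** Let $S$ be the parity of $d+1$ uniform bits, and let $W$ come from the binary symmetric channel with correlation $\rho\in(0,1)$. The two groups agree on all moments of $W$ up to degree $d$. Yet the fairness coefficient of $W$ is $\rho^{d+1}$, which exceeds $\frac2\pi\arcsin\rho^{d+1}$. Algorithm 1 closes this gap by fitting nonlinear functions of low-degree polynomials.

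**Small groups are harder to protect.** By (3), $\Lambda_r(\kappa)\to1$ as $r\to0$ for every fixed $\kappa>0$. Hence no fixed polynomial sample size gives a nontrivial guarantee uniformly over group sizes.

**Exceptional tasks remain.** Our results are consistent with the impossibility results of [5]. A task such as $Y=S$ is covered by Theorem 1, but its correction $\omega$ can be large. The theorem shows that the weights responsible for such exceptions have a bounded sum of squares, however large $n$ is.

## 7 Conclusion

For data with independent factors, we determined the exact asymptotic trade-off between fairness, discriminativeness and sample size, for all group sizes and seven fairness notions.

The result has three limitations. First, it assumes a known product law for the data. Second, the constant in Theorem 1 comes from a compactness argument, and we make no claim about running time. Third, the exact value is not determined when $N$ is of order exactly $n^d$, nor in general when discriminativeness is required only on average over individuals. For that weaker requirement and equal groups, we obtain the exact value for odd $d$. For even $d$ it lies between the values for $d$ and $d+1$.
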